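# Self-enforcing feedback control of linear-quadratic Cournot networks with unknown demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which steady states a feedback controller can sustain in a network whose producers are free to ignore it. Costs are quadratic and demand is affine in the price. The controller observes the network state but not the nodal demand intercepts, which range over a half-space. For passive second-order networks with a strictly convex, superlinear potential, we characterize the continuous steady-state rules from which no single producer gains in the long run. The Cournot–Nash rule is never one of them. Among those that price at or above marginal cost, none is closer to the Cournot price, in the worst case at large demand, than the linear supply function equilibrium. A distributed controller enforces that equilibrium. Our main result decides whether some controller can nevertheless pay every producer more, at every demand. When total demand is known to be large enough, this is possible if and only if

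$$\sum_{i=1}^n \frac{n\ell_i^2}{1+n\ell_i^2}>1,$$

where $\ell_1,\dots,\ell_n$ are the large-demand Lerner indices of that equilibrium.

## I. Introduction

Controllers that steer a physical network to an economically meaningful steady state have been studied extensively, above all for power grids. De Persis and Monshizadeh [1] brought market power into this subject. Their distributed controller does not know the level of the demand, and yet it drives production to the Cournot–Nash equilibrium. Their producers are strategic in the choice of the target and obedient afterwards. We ask what happens if the producers stay strategic. Would they run the controller? If not, how close to the Cournot outcome can we get with a controller that they would run?

Earlier work falls into two groups. The first concerns incentives in network control. Dörfler and Grammatico [2] give an example of profitable cheating under distributed averaging. Cherukuri and Cortés [3] show that no generator gains by abandoning a Bertrand bidding algorithm, in a model without physical dynamics, and such bidding is coupled to the swing equations in [4]. Price-taking participants are treated in [5], and proportional-integral-derivative prices for a single area in [6]. These works analyze particular schemes and do not delimit what all controllers can achieve.

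The second group concerns oligopoly under uncertain demand. That a deviation can hide behind a demand shock is the starting point of Green and Porter [7]. Klemperer and Meyer [8] introduced supply function equilibria under uncertainty. They showed that, in a symmetric linear market, unbounded uncertainty singles out the linear equilibrium. The asymmetric linear equilibrium is treated in [9], and nodal shocks on congested networks in [10]. There a producer's output is a function of its price. A network controller has more freedom, since it can react to *where* the demand is located.

We start from the observation that extra production at a node looks exactly like reduced demand at that node. This leads to three results.

1. A continuous steady-state rule can be enforced if and only if it satisfies one static inequality (Theorem 3). The Cournot rule violates it.
2. The price of the linear supply function equilibrium is a barrier. At large demand, an enforceable price that covers marginal costs cannot stay above it, or below it, by a fixed factor (Theorem 1). A distributed controller attains this price (Theorem 4).
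3. If total demand is known to be large enough, the threshold in the abstract decides whether this equilibrium can be improved for all producers at once (Theorem 2). For identical producers, any improvement must use the location of the demand.

The linear equilibrium and the envelope argument behind the static inequality [11] are classical. To our knowledge, the barrier, the threshold and the enforcement results are new. Throughout, deviations are unilateral, affect production only, and are evaluated by long-run average profit. The controllers that we construct require a strictly convex, superlinear network potential.

Section II studies the static problem and contains the threshold theorem. Section III connects it to the dynamics. Section IV evaluates the results on the data of [1], and Section V concludes.

## II. Incentive compatible market rules

There are $n\ge2$ nodes, each with one producer and one aggregate consumer. Producer $i$ has cost $C_i(P)=\frac12Q_iP^2+b_iP$, with $Q_i,b_i>0$, and we put $g_i=1/Q_i$. At the local price $p_i$, the demand is

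$$P_{di}=\theta_i-a_ip_i,\qquad a_i>0. \tag{1}$$

We write $A=\sum_i a_i$ and $\Theta=\sum_i\theta_i$. In the notation of [1], $a_i=Q_{di}^{-1}$, $\theta_i=b_{di}/Q_{di}$ and $A=1/\alpha^*$. The symbol $e_i$ denotes a unit vector, $\mathbf 1$ the vector of ones, and $\partial_i=\partial/\partial\theta_i$.

**Assumption 1.** The unknown constant vector $\theta$ ranges over $\Omega=\{\theta\in\mathbb R^n:\Theta\ge\Theta_0\}$, where $\Theta_0>A\bar b+\sum_jg_j(\bar b-b_j)$ and $\bar b=\max_jb_j$.

The bound on $\Theta_0$ keeps all producers active in the linear rules below. As in the closed-loop model of [1], the demand (1) is not truncated at zero. It can be read as load net of inflexible generation.

### A. Rules

**Definition 1.** A *rule* is a continuous map $(\pi,S):\Omega\to\mathbb R\times\mathbb R^n_{\ge0}$, giving a price and a production vector, such that

$$\mathbf 1^\top S+A\pi=\Theta \tag{2}$$

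and the profits $\Pi_i=\pi S_i-C_i(S_i)$ are nonnegative.

In terms of the markup $\mu_i=\pi-C_i'(S_i)$, we have

$$S_i=g_i(\pi-b_i-\mu_i),\qquad \Pi_i=\tfrac{g_i}{2}\big((\pi-b_i)^2-\mu_i^2\big). \tag{3}$$

Suppose that the true demand is $\theta+we_i$ and producer $i$ adds $w$ to its prescribed output. The network then behaves as it would under $\theta$, and the producer earns $\pi(\theta)(S_i(\theta)+w)-C_i(S_i(\theta)+w)$. This motivates the next definition, which Section III justifies.

**Definition 2.** A rule is *incentive compatible* if, for all $i$ and whenever $\theta,\theta+we_i\in\Omega$,

$$\Pi_i(\theta+we_i)\ge\Pi_i(\theta)+\mu_i(\theta)w-\tfrac12Q_iw^2. \tag{4}$$

**Lemma 1.** A rule is incentive compatible if and only if, for every $i$, $\partial_i\Pi_i=\mu_i$ and $\mu_i+Q_i\theta_i$ is nondecreasing in $\theta_i$.

*Proof.* Inequality (4) says that $\mu_i+Q_i\theta_i$ is everywhere a subgradient of $\theta_i\mapsto\Pi_i+\frac12Q_i\theta_i^2$. Since $\mu_i$ is continuous, this holds exactly when that function is convex with derivative $\mu_i+Q_i\theta_i$. ∎

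### B. Linear rules

Gains $0<k_i\le g_i$ define the *linear rule*

$$S_i=k_i(\pi-b_i),\qquad \pi=\frac{\Theta+\sum_jk_jb_j}{A+\sum_jk_j}. \tag{5}$$

We call $A+\sum_jk_j$ its slope. The gains $g_i$ give the competitive rule, with price $\pi^c$ and slope $\Lambda^c$. The gains $k_i^\star=(Q_i+1/A)^{-1}$ give the Cournot–Nash rule of [1], with price $\pi^\star$ and slope $\Lambda^\star$.

For $x\ge0$, define $h_i(x)\ge0$ and $\Phi(x)$ by

$$h_i^2+Q_ih_i=x^2,\qquad \Phi(x)=Ax+\sum_ig_i\big(x-h_i(x)\big). \tag{6}$$

Since $h_i'=2x/\sqrt{4x^2+Q_i^2}<1$, the function $\Phi$ increases strictly from $0$ to $\infty$.

**Proposition 1.** Exactly one linear rule is incentive compatible. Its slope $\Lambda$ solves $\Phi(1/\Lambda)=1$, and the numbers $\ell_i=1-Q_ik_i\in(0,1)$ satisfy

$$1-\ell_i^2=Q_i\Lambda\ell_i,\qquad\text{equivalently}\qquad \ell_i=\frac{k_i}{\Lambda-k_i}. \tag{7}$$

Moreover, $\Lambda^\star<\Lambda<\Lambda^c$. The Cournot rule has $\partial_i\Pi_i\ne\mu_i$ for every $i$ and every $\theta$.

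*Proof.* For a linear rule with slope $\Lambda$, we have $\mu_i=\ell_i(\pi-b_i)$ and $\Pi_i=\frac{g_i}2(1-\ell_i^2)(\pi-b_i)^2$. The monotonicity in Lemma 1 is automatic, and $\partial_i\Pi_i=\mu_i$ holds at a point if and only if (7) does.

Equation (7) gives $\ell_i=\Lambda h_i(1/\Lambda)$. Then $\Lambda=A+\sum_jk_j$ becomes $\Phi(1/\Lambda)=1$, which has a unique solution.

Finally, (7) can be written as $1/k_i=Q_i+1/(\Lambda-k_i)$. Every linear rule has $\Lambda-k_i>A$. Hence the Cournot gains violate this equation, and its solution satisfies $k_i^\star<k_i<g_i$. ∎

This rule is the linear supply function equilibrium (SFE) of [8], [9]. From now on, $k_i,\ell_i,\Lambda$ refer to it, and its price, productions, markups and profits carry the superscript $\circ$. The Lerner index $\mu_i^\circ/\pi^\circ$ tends to $\ell_i$ as $\Theta\to\infty$.

### C. A barrier for nonlinear rules

A general rule may depend on all the entries of $\theta$. In the worst case, this freedom does not help. The limits below range over all $\theta\in\Omega$ with $\Theta\to\infty$.

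**Theorem 1.** Every incentive compatible rule with $\mu_i\ge0$ for all $i$ satisfies

$$\liminf\frac{\pi}{\pi^\circ}\le1\le\limsup\frac{\pi}{\pi^\circ}. \tag{8}$$

Consequently,

$$\limsup\Big|\frac{\pi}{\pi^\star}-1\Big|\ge1-\frac{\Lambda^\star}{\Lambda},\qquad \limsup\Big|\frac{\pi}{\pi^c}-1\Big|\ge\frac{\Lambda^c}{\Lambda}-1,$$

and the SFE attains both bounds.

*Proof.* By (2) and (3), $b_i\le\pi\le\Theta/A$ and $\mu_i=\sqrt{(\pi-b_i)^2-2Q_i\Pi_i}$. Let $\underline x$ and $\overline x$ be the lower and upper limits of $\pi/\Theta$.

Fix $x>\overline x$, and take $\Theta_1$ such that $\pi-b_i\le x\Theta$ for $\Theta\ge\Theta_1$. Put $\psi=\Pi_i-\frac12h_i(x)\Theta^2$. Where $\Theta\ge\Theta_1$ and $\psi\ge0$, (6) gives $\mu_i\le h_i(x)\Theta$, and so $\partial_i\psi\le0$.

Every line in the direction $e_i$ meets the hyperplane $\Theta=\Theta_1$, on which $\psi$ is bounded. Hence $\psi$ is bounded above for $\Theta\ge\Theta_1$. Letting $x\downarrow\overline x$ yields $\limsup\Pi_i/\Theta^2\le h_i(\overline x)/2$.

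Along a sequence with $\pi/\Theta\to\overline x$, we therefore have $\liminf\mu_i/\Theta\ge h_i(\overline x)$ for all $i$. Dividing (2) by $\Theta$ and using (3), we obtain $1\le\Phi(\overline x)$, that is, $\overline x\ge1/\Lambda$.

If $\underline x>0$, fix $0<x<\underline x$. For large $\Theta$ we now have $\partial_i\psi\ge0$ wherever $\psi\le0$, so $\psi$ is bounded below. Along a sequence with $\pi/\Theta\to\underline x$, it follows that $\limsup\mu_i/\Theta\le h_i(\underline x)$, and thus $1\ge\Phi(\underline x)$. So $\underline x\le1/\Lambda$, which also holds if $\underline x=0$.

This proves (8). The remaining claims follow from (5). ∎

### D. The threshold

Theorem 1 leaves room for a rule that is never worse than the SFE for any producer and is sometimes better. Such a rule would amount to self-enforcing collusion. Its existence is decided by

$$\mathcal L=\sum_{i=1}^n\frac{n\ell_i^2}{1+n\ell_i^2}. \tag{9}$$

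**Theorem 2.** There is $\Theta^*$, depending only on the costs and on $A$, such that the following holds whenever $\Theta_0\ge\Theta^*$.

1. If $\mathcal L\le1$, the SFE is the only incentive compatible rule with $\Pi_i\ge\Pi_i^\circ$ on $\Omega$ for all $i$.
2. If $\mathcal L>1$, there is a smooth incentive compatible rule with $\Pi_i>\Pi_i^\circ$, $\mu_i>0$ and $\pi^\circ<\pi<\pi^\star$ on all of $\Omega$, for all $i$.

**Example 1.** For identical producers, with $Q_i=Q$ and $\ell_i=\ell$, (7) gives $\ell<1/(n-1)$ and $AQ=1/\ell+(n-1)\ell-n$. Hence $\mathcal L>1$ if and only if $\ell>1/\sqrt{n(n-1)}$, that is,

$$AQ<(n+1)\sqrt{1-1/n}-n.$$

The right-hand side is about $0.121$ for $n=2$ and tends to $1/2$. So collusion survives exactly when demand is sufficiently inelastic. □

The idea of the proof is that excess profit must keep growing with demand to remain enforceable, but can be spread over the $n-1$ directions in which total demand is constant. The competition between growth and spreading resembles the one behind Fujita's critical exponent [12].

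Put $u_i=\Pi_i-\Pi_i^\circ$ and $\rho=\Lambda(\pi^\circ-\min_jb_j)$. Thus $\rho$ is positive and differs from $\Theta$ by a constant. Let $\rho_0$ be its value on $\partial\Omega$. We need one lemma for each part of the theorem.

**Lemma 2.** Let $\nu>0$ solve $\sum_i\nu\ell_i^2/(1+\nu\ell_i^2)=1$, and put $\phi_i=\ell_i/(1+\nu\ell_i^2)$. Suppose that $\nu>n-1$ and that $\Theta_0$ is large enough. Then there is $c>0$ such that every incentive compatible rule with $u\ge0$ satisfies

$$\sum_i\phi_i\partial_iu_i\ge(\nu+1)\frac U\rho+c\frac{U^2}{\rho^3},\qquad U:=\sum_i\phi_iu_i. \tag{10}$$

*Proof.* See Appendix. ∎

For the second lemma, let $\gamma_i=\ell_i^{-2}-1>0$. For functions $f$ on $\Omega$, define

$$\mathcal K_if(\theta)=\frac1{\ell_i^2}\int_0^{\rho-\rho_0}\Big(1-\frac s\rho\Big)^{\gamma_i}f(\theta-se_i)\frac{ds}{\rho-s},\qquad \mathcal K=\frac1{n-1}\sum_i\mathcal K_i,$$

and the weighted norms

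$$\|f\|_\infty=\sup_\Omega\frac{|f|}{\rho^2},\qquad \|f\|_1=\int_\Omega\frac{|f|}{\rho^{n+2}}\,d\theta.$$

**Lemma 3.** If $\mathcal L>1$, there are $c>0$ and $q<1$, depending only on $\ell_1,\dots,\ell_n$, such that $\|\mathcal K^Nf\|_\infty\le cq^N(\|f\|_\infty+\|f\|_1)$ for all $N\ge0$.

*Proof.* See Appendix. ∎

*Proof of Theorem 2, part 1.* The condition $\mathcal L\le1$ means $\nu\ge n$, so Lemma 2 applies. Suppose that $U(\theta^0)>0$ for some $\theta^0\in\Omega$. For $r>\rho(\theta^0)$, let

$$\Sigma_r=\{\theta\ge\theta^0:\rho(\theta)=r\},\qquad F(r)=\int_{\Sigma_r}U,$$

where $\theta\ge\theta^0$ is meant entrywise. The measure on $\Sigma_r$ is Lebesgue measure in any $n-1$ of the coordinates, so $|\Sigma_r|\le r^{n-1}$.

Integrate $\phi_i\partial_iu_i$ in the direction $e_i$ over the simplex $\{\theta\ge\theta^0,\ \rho\le r\}$, and sum over $i$. This expresses $F(r)$ as the integral of $\sum_i\phi_i\partial_iu_i$ over the simplex, plus the integrals of $\phi_iu_i$ over its faces $\theta_i=\theta_i^0$. The face terms are nondecreasing in $r$, because $u\ge0$. By (10) and the Cauchy–Schwarz inequality,

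$$F'\ge(n+1)\frac Fr+c\frac{F^2}{r^{n+2}}.$$

By continuity, $F>0$ for $r$ slightly larger than $\rho(\theta^0)$, and hence for all larger $r$. The positive function $G=r^{n+1}/F$ then satisfies $G'\le-c/r$ for all large $r$, which is impossible.

Therefore $u\equiv0$. By Lemma 1, $\mu_i=\mu_i^\circ$ for all $i$, and (2), (3) show that the rule is the SFE. ∎

*Proof of Theorem 2, part 2.* Take $q$ from Lemma 3, and fix $\delta\in(0,1)$ with $(1+\delta)q<1$.

*Step 1: the price as a function of the profits.* Write (2) as

$$\Theta=A\pi+\sum_jg_j(\pi-b_j-\mu_j),\qquad \mu_j=\sqrt{(\pi-b_j)^2-2Q_j\Pi_j}.$$

The derivative of the right-hand side with respect to $\pi$ is $-\Delta$, where $\Delta=\sum_jS_j/\mu_j-A$. At the SFE, (7) gives $S_j/\mu_j=\Lambda-k_j$, so $\Delta=(n-1)\Lambda>0$.

In the variables $\pi/\rho$, $\Pi/\rho^2$ and $1/\rho$, the equation is smooth up to $1/\rho=0$. For small $\varepsilon_0$ and large $\Theta^*$, the implicit function theorem therefore defines $\pi,\mu_j,S_j$ as smooth functions of $(\Theta,\Pi)$ on

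$$\mathcal N=\{\Theta\ge\Theta^*,\ |\Pi_j-\Pi_j^\circ|\le\varepsilon_0\rho^2\text{ for all }j\}.$$

These functions take the SFE values at $\Pi=\Pi^\circ$, and

$$\Delta\,d\pi=\sum_j\frac{d\Pi_j}{\mu_j}-d\Theta,\qquad \mu_i\,d\mu_i=(\pi-b_i)\,d\pi-Q_i\,d\Pi_i. \tag{11}$$

Decreasing $\varepsilon_0$ and increasing $\Theta^*$, we make $(\pi-b_j)/\rho$, $\mu_j/\rho$, $S_j/\rho$ and $\Delta$ as close as we wish to $1/\Lambda$, $\ell_j/\Lambda$, $k_j/\Lambda$ and $(n-1)\Lambda$. In particular, we may assume that $S_j,\mu_j,\Delta>0$ and $\pi<\pi^\star$ on $\mathcal N$. By (7) and (11), we may also assume that

$$\Big|\rho\frac{\partial\mu_i}{\partial\Pi_j}-\frac1{(n-1)\ell_i\ell_j}+\gamma_i\mathbb 1_{\{i=j\}}\Big|\le\frac{\delta}{(n-1)\ell_i\ell_j}. \tag{12}$$

*Step 2: a global solution.* Let $f>0$ be a Gaussian function on the hyperplane $\partial\Omega$. For small $\varepsilon>0$, consider

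$$\partial_i\Pi_i=\mu_i(\Theta,\Pi)\ \text{ in }\Omega,\qquad \Pi_i=\Pi_i^\circ+\varepsilon f\ \text{ on }\partial\Omega. \tag{13}$$

Integrate the $i$th equation in the direction $e_i$. Picard iteration gives a smooth solution on a slab $\Theta_0\le\Theta\le\Theta_1$. It can be continued as long as $|u_j|\le\varepsilon_0\rho^2/2$ for all $j$.

Since $\Pi^\circ$ solves the same differential equations, $\rho\,\partial_iu_i=\sum_jB_{ij}(\theta)u_j$. Here $B_{ij}$ is the average of $\rho\,\partial\mu_i/\partial\Pi_j$ over the segment from $\Pi^\circ$ to $\Pi$. By (12), the off-diagonal coefficients are positive.

A linear system of this form, with bounded coefficients and nonnegative off-diagonal ones, preserves positivity. Indeed, multiplying the unknowns by $e^{c\Theta}$, with $c$ large, makes all coefficients nonnegative, and Picard iteration applies. Thus $u>0$, and then $\pi>\pi^\circ$ by (11).

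Let $z=\frac1{n-1}\sum_ju_j/\ell_j$. By (12),

$$\rho\,\partial_iu_i\le(1+\delta)z/\ell_i-\gamma_iu_i.$$

Integrating with the factor $\rho^{\gamma_i}$ and summing over $i$ gives $z\le\varepsilon f_0+(1+\delta)\mathcal Kz$, where

$$f_0(\theta)=\frac1{n-1}\sum_i\frac1{\ell_i}\Big(\frac{\rho_0}\rho\Big)^{\gamma_i}f\big(\theta-(\rho-\rho_0)e_i\big).$$

Both norms of $f_0$ are finite. On a slab, $\mathcal K$ is a positive Volterra operator, so $(1+\delta)^N\mathcal K^Nz\to0$. Iterating and using Lemma 3, we obtain

$$z\le\varepsilon\sum_{N\ge0}(1+\delta)^N\mathcal K^Nf_0\le c'\varepsilon\rho^2,$$

with $c'$ independent of $\varepsilon$ and of the slab. For small $\varepsilon$, this keeps $u_j$ below $\varepsilon_0\rho^2/4$, so the solution exists on all of $\Omega$. It defines a rule with the stated inequalities.

*Step 3: incentive compatibility.* It remains to check the monotonicity in Lemma 1. Fix $i$, and put $\omega_j=\partial_i\Pi_j$ for $j\ne i$. From (11) and (13),

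$$\Delta\,\partial_i\pi=\sum_{j\ne i}\frac{\omega_j}{\mu_j},\qquad \mu_j\,\partial_j\omega_j=(\pi-b_j)\,\partial_i\pi-Q_j\omega_j.$$

This is a closed linear system for $(\omega_j)_{j\ne i}$, again with positive off-diagonal coefficients.

The derivative $\partial_i-\partial_j$ is tangent to $\partial\Omega$ and annihilates $\Pi_j^\circ$. On $\partial\Omega$ we therefore have $\omega_j=\mu_j+\varepsilon(\partial_i-\partial_j)f$, which is positive for small $\varepsilon$. Hence $\omega_j>0$ and $\partial_i\pi>0$ everywhere. Finally, (11) gives

$$\partial_i\mu_i+Q_i=(\pi-b_i)\,\partial_i\pi/\mu_i>0.\qquad ∎$$

**Remark 1.** For identical producers, the improvement in part 2 must use the location of the demand. In that case $\nu=1/((n-1)\ell^2)>n-1$, so Lemma 2 applies whatever the value of $\mathcal L$. If the rule depends on $\Theta$ alone, (10) gives $U'\ge2U/\rho+cU^2/\rho^3$, which forces $U\equiv0$ as in part 1.

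**Remark 2.** We do not quantify the gain in part 2. By Theorem 1, the ratio $\pi/\pi^\circ$ cannot stay bounded away from $1$.

## III. Self-enforcing dynamical networks

We now show that incentive compatibility is exactly what a controller needs. The results of Section II then become statements about controllers.

### A. Network dynamics

We use the network of [1],

$$\dot\zeta=E^\top y,\qquad M\dot y=-Dy-E\nabla H(\zeta)+P_g-P_d. \tag{14}$$

Here $M$ and $D$ are positive diagonal matrices and $E^\top=[\,I_{n-1}\ \ {-\mathbf 1}\,]$. In a power grid, $\zeta$ collects the relative angles and $y$ the frequency deviations. By (1), $P_d=\theta-A_dp$, where $A_d=\operatorname{diag}(a_i)$.

**Assumption 2.** The potential $H$ is $C^2$ and strictly convex, and $H(\zeta)/|\zeta|\to\infty$ as $|\zeta|\to\infty$.

Every constant injection $P_g-P_d$ with zero sum then has a unique equilibrium $(\bar\zeta,0)$. As in [1], we use the energy

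$$W=\tfrac12y^\top My+H(\zeta)-H(\bar\zeta)-\nabla H(\bar\zeta)^\top(\zeta-\bar\zeta).$$

Under that injection $\dot W=-y^\top Dy$, and LaSalle's principle gives global convergence.

A *controller* is a causal system driven by $(\zeta,y)$ that outputs prices $p$ and production set-points $P^s$. It may be nonlinear, time-varying and centralized, and it may know every parameter except $\theta$. Its initial state does not depend on $\theta$. As in [1], it does not meter production and consumption separately.

The actual production is $P_g=P^s+w$. A *deviation* of producer $i$ is a locally bounded measurable signal $w=w_i(t)e_i$. Since the model is deterministic, this covers feedback strategies too. We require the closed loop to have a unique solution on $[0,\infty)$ for all $\theta$ and $w$.

**Definition 3.** A controller *enforces* the rule $(\pi,S)$ if the following holds for every $\theta\in\Omega$ and every initial state of (14).

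1. For $w=0$, $(y,p,P_g)\to(0,\pi(\theta)\mathbf 1,S(\theta))$.
2. For every $i$ and every deviation of producer $i$,

$$\limsup_{t\to\infty}\frac1t\int_0^t\big(p_iP_{gi}-C_i(P_{gi})\big)\,ds\le\Pi_i(\theta).$$

### B. Enforceable rules

Our sufficiency proofs bound the excess profit by the derivative of a storage function, a device familiar from economic model predictive control [13].

**Theorem 3.** Under Assumptions 1 and 2, a rule is enforced by some controller if and only if it is incentive compatible. Necessity does not require Assumption 2.

*Proof.* The signals $\zeta,y,p,P^s$ depend on $\theta$ and $w$ only through $\theta-w$. Suppose that the demand is $\theta+w_ie_i$ and producer $i$ deviates by the constant $w_i$. Then $p_i\to\pi(\theta)$ and $P_{gi}\to S_i(\theta)+w_i$, so condition 2 gives (4).

Conversely, let the rule be incentive compatible. On $[0,1)$, apply $p=0$ and $P^s=0$. Set $\hat\theta(1)=-\int_0^1(P_g-P_d)\,dt$, and for $t\ge1$ let

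$$\dot{\hat\theta}=P^s+A_dp-(P_g-P_d)-\hat\theta.$$

By (14), the net injection equals $M\dot y+Dy+E\nabla H(\zeta)$. This observer can thus be realized from $(\zeta,y)$, with state $\hat\theta+My$. With $s=\max\{0,\Theta_0-\mathbf 1^\top\hat\theta\}$, apply

$$p_i=\pi(\hat\theta+se_i)-s,\qquad P_i^s=S_i(\hat\theta+se_i)-s. \tag{15}$$

In closed loop,

$$\hat\theta(1)=\theta-\int_0^1w\,dt,\qquad \dot{\hat\theta}=\theta-w-\hat\theta.$$

If $w=0$, then $\hat\theta\equiv\theta$ for $t\ge1$. The injection is constant with zero sum, and condition 1 follows.

If producer $i$ deviates, then $\hat\theta_j\equiv\theta_j$ for $j\ne i$. All quantities in (15) are thus functions of the scalar $x=\hat\theta_i$. We have

$$P_{gi}=Y(x)-\dot x,\qquad Y(x):=P_i^s(x)+\theta_i-x.$$

Put $J=p_iY-C_i(Y)$, and let $\Psi(x)$ be a primitive of $p_i-C_i'(Y)$. Convexity of $C_i$ gives

$$p_iP_{gi}-C_i(P_{gi})\le J(x)-\tfrac{d}{dt}\Psi(x). \tag{16}$$

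Let $x_0\le\theta_i$ be the value of $x$ at which $\hat\theta\in\partial\Omega$. There are two cases.

- For $x\ge x_0$, (4) gives $J(x)\le\Pi_i(\theta)$. By Lemma 1, we may take $\Psi=\Pi_i(\hat\theta)+\frac12Q_i(x-\theta_i)^2\ge0$.
- For $x<x_0$, we have $Y(x)=Y(x_0)\ge0$ and $p_i(x)=p_i(x_0)-(x_0-x)$. Hence $J(x)\le J(x_0)$, and $\Psi$ is a strictly convex parabola there.

So $J\le\Pi_i(\theta)$ and $\Psi$ is bounded below. Integrating (16) proves condition 2. ∎

**Remark 3.** By Proposition 1, no controller enforces the Cournot rule. Under the controller of [1], the rivals of producer $i$ follow their supply functions. At steady state it therefore faces a price slope $\sigma_i=1/(\Lambda^\star-k_i^\star)<1/A$. Its best constant deviation, which is that of a Stackelberg leader, raises its profit by

$$\frac{(1/A-\sigma_i)^2(S_i^\star)^2}{2(2\sigma_i+Q_i)}, \tag{17}$$

where $S_i^\star$ is its Cournot production.

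### C. A distributed pricing mechanism

The controller (15) is centralized and knows $H$. For the SFE, neither is needed. Let $L$ be the Laplacian of a connected undirected communication graph, and let $T$ be a positive diagonal matrix. Put $K=\operatorname{diag}(k_i)$, $\Gamma=K+A_d$ and $b=\operatorname{col}(b_i)$. Consider

$$T\dot\eta=-L\eta-\Gamma y,\qquad p=\eta-\kappa y,\qquad P^s=K(p-b). \tag{18}$$

This is the mechanism of [1] with two changes. The SFE gains replace the Cournot gains, and the price has a proportional term, as in [5], [6]. By (7), $k_i$ depends only on $Q_i$ and the scalar $\Lambda$.

**Theorem 4.** Let Assumptions 1 and 2 hold. There is $\kappa^*$, independent of $H$ and $\theta$, such that (18) enforces the SFE for every $\kappa\ge\kappa^*$. Moreover, the total excess profit

$$\int_0^t\big(p_iP_{gi}-C_i(P_{gi})-\Pi_i^\circ\big)\,ds$$

is bounded above uniformly over all $t$ and all deviations of producer $i$.

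*Proof.* Let $\tilde p=p-\pi^\circ\mathbf 1$ and $\tilde\eta=\eta-\pi^\circ\mathbf 1$, and center $W$ at the SFE injection. Then

$$\tfrac d{dt}\big(W+\tfrac12\tilde\eta^\top T\tilde\eta\big)=-y^\top(D+\kappa\Gamma)y-\tilde\eta^\top L\tilde\eta+y^\top w.$$

Solutions thus exist for all time. For $w=0$, LaSalle's principle gives condition 1, as in [1].

*A dissipation inequality.* Let producer $i$ deviate. Put $\tilde P=P_{gi}-S_i^\circ$ and $\Gamma_i=\Gamma-k_ie_ie_i^\top$, which is positive definite. From (14),

$$\dot W=-y^\top Dy+y^\top\Gamma_i\tilde p+y_i\tilde P,\qquad \tilde P=\mathbf 1^\top(M\dot y+Dy-\Gamma_i\tilde p). \tag{19}$$

Write $\tilde\eta=\eta_0\mathbf 1+\xi$ with $\mathbf 1^\top T\xi=0$. Choose $\lambda_1>0$ so that $\chi=(\lambda_1\Gamma-D)\mathbf 1$ has zero sum. For $\lambda_2>0$, define

$$V=\kappa W-\tilde\eta_i\mathbf 1^\top My+\tfrac{\lambda_1}2(\mathbf 1^\top T\mathbf 1)\eta_0^2+\tfrac{\lambda_2}2\xi^\top T\xi.$$

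We have $-\tilde p_i\tilde P=\kappa y_i\tilde P-\tilde\eta_i\tilde P$. Use the first identity of (19) in the first term and the second identity in the second. With $\kappa y=\tilde\eta-\tilde p$, this gives

$$-\tilde p_i\tilde P-\dot V=\kappa y^\top Dy+\tilde p^\top\Gamma_i\tilde p+\lambda_2\xi^\top L\xi+(\xi_i\mathbf 1-\xi)^\top\Gamma_i\tilde p+R, \tag{20}$$

where

$$R=\dot\eta_i\mathbf 1^\top My-\xi_i\mathbf 1^\top Dy+\lambda_2\xi^\top\Gamma y+\eta_0\chi^\top y.$$

Here $\dot\eta=-T^{-1}(L\xi+\Gamma y)$. Also $\eta_0=\tilde p_i-\xi_i+\kappa y_i$ and $\kappa\chi^\top y=\chi^\top(\xi-\tilde p)$, so

$$\eta_0\chi^\top y=(\tilde p_i-\xi_i)\chi^\top y+y_i\chi^\top(\xi-\tilde p).$$

Thus $R$ is a quadratic form in $(y,\tilde p,\xi)$ that does not involve $\kappa$ and vanishes at $y=0$.

Choose $\lambda_2$ so large that, at $y=0$, the right-hand side of (20) is positive definite in $(\tilde p,\xi)$ on the subspace $\mathbf 1^\top T\xi=0$. Then choose $\kappa^*$ so large that, for $\kappa\ge\kappa^*$, the whole right-hand side is nonnegative and the part of $V$ quadratic in $(y,\tilde\eta)$ is positive definite. These choices can be made for all $i$ at once, and they do not involve $H$ or $\theta$. We obtain $\tilde p_i\tilde P\le-\dot V$, and $V$ is superlinear in the state by Assumption 2.

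*The first-order terms.* The excess profit rate is

$$S_i^\circ\tilde p_i+\mu_i^\circ\tilde P+\tilde p_i\tilde P-\tfrac12Q_i\tilde P^2.$$

Write $\simeq$ for equality up to the time derivative of a fixed linear function of $(\zeta,y,\eta)$. By (14) and (18), $E^\top y\simeq0$ and $\mathbf 1^\top\Gamma y\simeq0$. These $n$ forms are independent, so $y\simeq0$. Then $L\xi\simeq0$, which gives $\xi\simeq0$ and $\tilde p\simeq\eta_0\mathbf 1$.

Now (19) yields $\tilde P\simeq-(\Lambda-k_i)\eta_0$, while (7) gives $\mu_i^\circ=S_i^\circ/(\Lambda-k_i)$. Hence $S_i^\circ\tilde p_i+\mu_i^\circ\tilde P=\dot\psi$ for a linear function $\psi$ of the state.

The excess profit rate is therefore at most $-\frac d{dt}(V-\psi)$. Since $V-\psi$ is bounded below, integration completes the proof. ∎

## IV. Case study

We evaluate the formulas on the four-area market of [1], after its demand step. The data are

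$$Q=(1.5,\,4.5,\,3,\,6),\qquad b=(0.6,\,1.05,\,1.5,\,2.7),\qquad A=14/9,\qquad \Theta=11.875.$$

| Rule | Gains | Slope | Price |
|---|---|---|---|
| Cournot–Nash | 0.467, 0.194, 0.275, 0.151 | 2.642 | 4.99 |
| SFE | 0.512, 0.204, 0.293, 0.156 | 2.721 | 4.87 |
| Competitive | 0.667, 0.222, 0.333, 0.167 | 2.944 | 4.57 |

Under the Cournot controller, producer 1 gains by raising its output from $2.05$ to $2.20$. By (17), its profit grows by about $0.5\%$. By Theorem 1, every enforceable rule with nonnegative markups misses the Cournot price by at least $2.9\%$ in the worst case at large demand.

The Lerner indices are $\ell\approx(0.232,0.081,0.121,0.061)$, so $\mathcal L\approx0.27$ and part 1 of Theorem 2 applies. The threshold $\mathcal L=1$ is crossed at $A\approx0.130$, when demand is about twelve times less sensitive to the price.

These numbers do not depend on the physical network. The sine coupling simulated in [1] does not satisfy Assumption 2, so only the necessity part of Theorem 3 applies to it.

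## V. Conclusions

In the linear-quadratic market, a controller that cannot tell production from demand cannot make the Cournot–Nash equilibrium self-enforcing. Among enforceable rules with nonnegative markups, the linear supply function equilibrium has the smallest worst-case relative price error at large demand. Under Assumption 2, a small change to the mechanism of [1] enforces it. When total demand is known to be large enough, some controller pays all producers more at every demand exactly when $\mathcal L>1$.

It remains open how large that gain can be and whether a distributed controller can obtain it. Bounded demand sets, coalitions and false messages are also left for future work.

## Appendix

*Proof of Lemma 2.* Put $\beta=\nu+1>n$, $r_i=\pi^\circ-b_i$, $v=\pi-\pi^\circ$ and $m_i=\mu_i-\mu_i^\circ$. Lemma 1 gives $m_i=\partial_iu_i$. By (2) and (3),

$$\Lambda^cv=\sum_ig_im_i,\qquad u_i=g_ir_i(v-\ell_im_i)-\tfrac{g_i}2(m_i^2-v^2). \tag{21}$$

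From $g_i(1-\ell_i^2)=\Lambda\ell_i$, we obtain

$$g_i-\beta\phi_ig_i\ell_i=\Lambda\phi_i,\qquad \beta\phi_ig_i-g_i\ell_i=\Lambda\frac{\nu\ell_i^2}{1+\nu\ell_i^2}. \tag{22}$$

Note that $\sum_ig_i\ell_i=\Lambda^c-\Lambda$. Sum the second identity over $i$, and sum the first after dividing it by $\phi_i$. This gives

$$\beta\sum_i\phi_ig_i=\Lambda^c,\qquad \sum_i\frac{g_i}{\phi_i}=\beta\Lambda^c-(\beta-n)\Lambda. \tag{23}$$

Multiply the formula for $u_i$ in (21) by $\beta\phi_i/(\Lambda r_i)$ and sum. By (21)–(23), the terms linear in $(v,m)$ add up to $\sum_i\phi_im_i$. We arrive at the exact identity

$$\sum_i\phi_im_i=\beta\sum_i\frac{\phi_iu_i}{\Lambda r_i}+\frac\beta2\sum_i\frac{\phi_ig_i}{\Lambda r_i}(m_i^2-v^2). \tag{24}$$

The Cauchy–Schwarz inequality gives $(\Lambda^cv)^2\le\big(\sum_ig_i/\phi_i\big)\big(\sum_i\phi_ig_im_i^2\big)$. With (23), this becomes

$$\Big(\sum_i\phi_ig_i\Big)v^2\le\Big(1-\frac{(\beta-n)\Lambda}{\beta\Lambda^c}\Big)\sum_i\phi_ig_im_i^2.$$

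The factor on the right is smaller than one. Moreover, $\Lambda r_i\le\rho$, and $\Lambda r_i/\rho\to1$ as $\Theta\to\infty$. For large $\Theta_0$ and $u\ge0$, (24) therefore yields

$$\sum_i\phi_im_i\ge\frac{\beta U+c_1|m|^2}{\rho}$$

for some $c_1>0$. In particular, $|m|\ge\beta U/(\rho|\phi|)$. Substituting this bound into the last term proves (10). ∎

*Proof of Lemma 3.* We establish a two-norm inequality of the type used by Lasota and Yorke [14]. Direct integration, with Fubini's theorem for the last bound, gives

$$\mathcal K_i\rho\le\rho,\qquad \|\mathcal K_if\|_\infty\le\frac{\|f\|_\infty}{1+\ell_i^2},\qquad \|\mathcal K_if\|_1\le\frac{\|f\|_1}{1+n\ell_i^2}.$$

Hence $\mathcal K\rho\le2\rho$, $\|\mathcal Kf\|_\infty\le2\|f\|_\infty$ and

$$\|\mathcal Kf\|_1\le q_1\|f\|_1,\qquad q_1=\frac{n-\mathcal L}{n-1}<1.$$

Let $q_0=\max_i(1+\ell_i^2)^{-1}<1$, and fix $N\ge n$ with $nq_0^N\le1/4$. Fix $\theta$ and put $r=\rho(\theta)$. Split $f=f'+f''$, where $f'$ is the restriction of $f$ to $\{\rho<2^{-N-2}r\}$. Since $|f'|\le2^{-N-2}r\|f\|_\infty\,\rho$, we have

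$$|\mathcal K^Nf'(\theta)|\le\tfrac14r^2\|f\|_\infty.$$

Expand $\mathcal K^Nf''$ as $(n-1)^{-N}$ times the sum of the products $\mathcal K_{i_1}\cdots\mathcal K_{i_N}f''$. At most $n(n-1)^N$ products omit some index. Together they contribute at most $nq_0^Nr^2\|f\|_\infty\le\frac14r^2\|f\|_\infty$.

Consider a product that contains every index. Its value at $\theta$ is an integral of $f''(\theta-\sum_ls_le_{i_l})$ over steps $s_l\in[0,r]$. Where the integrand is nonzero, all intermediate values of $\rho$ are at least $2^{-N-2}r$. The weight is therefore at most a constant times $r^{-N}$.

Select one step for each index and integrate over these $n$ steps first. They parametrize the argument of $f''$ with unit Jacobian, so this integral is at most $\int_{\Omega\cap\{\rho\le r\}}|f|\le r^{n+2}\|f\|_1$. The other steps contribute a factor of at most $r^{N-n}$. The product is thus bounded by a constant times $r^2\|f\|_1$.

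Altogether,

$$\|\mathcal K^Nf\|_\infty\le\tfrac12\|f\|_\infty+c_2\|f\|_1,$$

where $N$ and $c_2$ depend only on $\ell_1,\dots,\ell_n$. The numbers $x_k=\|\mathcal K^{kN}f\|_\infty$ then satisfy $x_{k+1}\le\frac12x_k+c_2q_1^{kN}\|f\|_1$, so they decay geometrically. The intermediate powers are covered by $\|\mathcal Kf\|_\infty\le2\|f\|_\infty$. ∎

## References

[1] C. De Persis and N. Monshizadeh, "A feedback control algorithm to steer networks to a Cournot-Nash equilibrium," arXiv:1803.03593, 2018.

[2] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," *Automatica*, vol. 79, 2017.

[3] A. Cherukuri and J. Cortés, "Iterative bidding in electricity markets: rationality and robustness," arXiv:1702.06505, 2017.

[4] T. Stegink, A. Cherukuri, C. De Persis, A. van der Schaft, and J. Cortés, "Frequency-driven market mechanisms for optimal dispatch in power networks," arXiv:1801.00137, 2018.

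[5] P. You, Y. Jiang, E. Yeung, D. F. Gayme, and E. Mallada, "On the stability, economic efficiency and incentive compatibility of electricity market dynamics," arXiv:2112.05811, 2021.

[6] X. Liu and V. Dvorkin, "Online electricity pricing from frequency measurements," arXiv:2604.09931, 2026.

[7] E. J. Green and R. H. Porter, "Noncooperative collusion under imperfect price information," *Econometrica*, vol. 52, 1984.

[8] P. D. Klemperer and M. A. Meyer, "Supply function equilibria in oligopoly under uncertainty," *Econometrica*, vol. 57, 1989.

[9] R. Baldick, R. Grant, and E. Kahn, "Theory and application of linear supply function equilibrium in electricity markets," *Journal of Regulatory Economics*, vol. 25, 2004.

[10] P. Holmberg and A. Philpott, "On supply-function equilibria in radial transmission networks," *European Journal of Operational Research*, vol. 271, 2018.

[11] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, vol. 16, 1987.

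[12] H. Fujita, "On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$," *Journal of the Faculty of Science, University of Tokyo, Section I*, vol. 13, 1966.

[13] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

[14] A. Lasota and J. A. Yorke, "On the existence of invariant measures for piecewise monotonic transformations," *Transactions of the American Mathematical Society*, vol. 186, 1973.
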